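# A Short Proof for Learning and Characterizing Fully-Ordered Lattice Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully-ordered lattice automaton (FOLA) gives a word the least value met along its run, out of $\{0,1,\ldots,k\}$. Fisman and Saadon gave a Myhill-Nerode characterization of FOLAs, and an algorithm, $\mathbf{FOL}^*$, that learns a minimal FOLA from value and equivalence queries. We give a short, self-contained proof of both results, including the query bounds. Every row of an observation table is a truncation of the row of its representative, and the extracted automaton can err only if this identity fails on some suffix. In the Hankel matrix it never fails, so the automaton is correct. When an $n$-state target is being learned, each failure refines a partition of one fixed set of at most $nk+1$ series, so there are at most $nk$ counterexamples.

## 1 Introduction

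Lattice automata [6] replace acceptance and rejection by values from a lattice, and so can express multi-valued specifications. The cost of minimizing them depends on the lattice. Halamish and Kupferman [5] showed that for deterministic automata the problem is NP-complete in general, and polynomial for *fully-ordered lattice automata* (FOLAs), whose values lie in $\mathcal L=\{0,\ldots,k\}$.

Fisman and Saadon [4] showed that minimal FOLAs can also be learned in the style of Angluin's $\mathbf L^*$ [1]. They associate with a series $f$ an equivalence relation $\equiv_f$ whose classes are the states of a minimal FOLA for $f$. Their algorithm $\mathbf{FOL}^*$ learns a minimal FOLA, of $n$ states, with at most $n|\mathcal L|$ equivalence queries and polynomially many value queries. The two results have separate proofs. The first uses a tree of partitions with a layer for each lattice value. The second uses a nested case analysis of the values at the point where a counterexample goes wrong.

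The closest other work is that of van Heerdt, Sammartino and Silva [12] on automata with side-effects, which include monoid actions. Its termination argument has a concise form in [10, Thm.14]. One first shows that a counterexample either destroys closedness or separates two combinations of rows, and then bounds each kind of event. These proofs concern other algorithms, and minimality in the number of states requires a further argument about generators, such as [11, Prop.3.7]. Aristote [2] learns transducers over monoids under conditions that make the minimal machine unique, which minimal FOLAs are not. Ferreira, Batz and Silva [3] learn minimal nondeterministic automata over finite semirings, but their termination proof counts all automata of a given size.

In this paper both results of [4] are derived from two lemmas of a few lines each. One locates the errors of a conjecture and the other bounds its size. The main simplification is to measure progress on a fixed set of series determined by the target. We therefore never ask what a counterexample does to the classes, the potentials or the closedness of the table. This removes both the case analysis of [4] and the dichotomy of [10,12]. The tree of partitions is not needed either, since the characterization is the case in which every word is already a column.

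The ingredients have earlier sources. The row identity in Clm.4 is [4, Clm.12], and Lem.7 slightly extends [4, Lem.6 and 21]. Both are proved here from the definitions. The chain of equalities in Lem.6 is due to Rivest and Schapire [9], and was adapted to FOLAs in [4]. Closing a set of rows under an action of the values is an idea of [12]. Counting the refinements of a partition goes back to Moore [8], and adding all suffixes of a counterexample to Maler and Pnueli [7].

Sec.3 proves the characterization, Sec.4 proves the learning theorem, and Sec.5 concludes. A few details of [4] fail if read literally, among them the choice of the initial state of a conjecture. We point them out where they arise and give counterexamples in App.A.

## 2 Preliminaries

**Words and Formal Series** Fix a finite alphabet $\Sigma$ and $\mathcal L=\{0,\ldots,k\}$, and write $\wedge$ for minimum. For $w=\sigma_1\cdots\sigma_m$ let $w[i..]=\sigma_i\cdots\sigma_m$, with $w[m{+}1..]=\epsilon$. A *series* is a function $f:\Sigma^*\to\mathcal L$. Its *residual* by a word $u$ is the series $f_u(e)=f(ue)$. A *truncation* of an $\mathcal L$-valued function $g$ is a function $\ell\wedge g$, where $\ell\in\mathcal L$ and the minimum is taken pointwise.

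**Lattice Automata** A FOLA $\mathcal M$ has a finite set of states $Q$, an initial state $q_0$, transitions $\delta:Q\times\Sigma\to Q$, transition values $\eta:Q\times\Sigma\to\mathcal L$ and state values $F:Q\to\mathcal L$. Let $\mathit{trvl}(u)$ be the least transition value on the run on $u$, with $\mathit{trvl}(\epsilon)=k$. If this run ends in $q$, then $[\![\mathcal M]\!](u)=\mathit{trvl}(u)\wedge F(q)$. This definition makes sense for infinite $Q$ too. A FOLA is *minimal* if no FOLA with fewer states computes the same series.

Let $[\![\mathcal M,q]\!]$ be the series computed from state $q$. If $u$ leads from $q_0$ to $q$, then splitting the run after $u$ gives

$$[\![\mathcal M]\!](ue)=\mathit{trvl}(u)\wedge[\![\mathcal M,q]\!](e)\qquad\text{for all }e\in\Sigma^*.\tag{1}$$

## 3 The Myhill-Nerode Characterization

Fix a series $f$. An *observation table* $\mathcal T$ is given by a set of rows $S\subseteq\Sigma^*$ and a set of columns $E\subseteq\Sigma^*$, both containing $\epsilon$. The content $T_s$ of row $s$ is the restriction of $f_s$ to $E$. The rows are *listed* in some well-order that begins with $\epsilon$. The *Hankel matrix* is the table with $S=E=\Sigma^*$, listed in shortlex order (by length, then lexicographically). We omit the subscript $\mathcal T$ when the table is clear, and replace it by $f$ for the Hankel matrix.

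### 3.1 Defining the Equivalence Relation

**Definition 1 ($\mathit{pot}_{\mathcal T}$, $\approx_{\mathcal T}$).** *The* potential *of row $s$ is $\mathit{pot}(s)=\max T_s$. We write $s\approx t$ if $p\wedge T_s=p\wedge T_t$, where $p=\mathit{pot}(s)\wedge\mathit{pot}(t)$.*

Equivalently, for each $\ell\le p$ the two rows are at least $\ell$ in the same columns. This is the form used in [4, Def.4].

**Claim 2** *If $T_s$ and $T_t$ are truncations of the same function, then $s\approx t$.*

*Proof.* Let $T_s=\ell\wedge g$ and $T_t=\ell'\wedge g$. Then $p\le\ell\wedge\ell'$, so $p\wedge T_s=p\wedge g=p\wedge T_t$. □

**Definition 3 ($\mathit{rep}_{\mathcal T}$, $\mathit{reps}(\mathcal T)$, $\equiv_{\mathcal T}$).** *Row $s$* outranks *row $t$ if it has higher potential, or has equal potential and is listed earlier. The* representative *$\mathit{rep}(s)$ is the highest-ranked row $t$ with $t\approx s$. Let $\mathit{reps}(\mathcal T)=\{s\in S\mid \mathit{rep}(s)=s\}$, and write $s\equiv t$ if $\mathit{rep}(s)=\mathit{rep}(t)$.*

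The representative exists because $s\approx s$, the set $\mathcal L$ is finite, and the listing is a well-order.

**Claim 4** *For every row $s$ we have $\mathit{rep}(s)\in\mathit{reps}(\mathcal T)$, and for every $e\in E$,*

$$f(se)=\mathit{pot}(s)\wedge f(\mathit{rep}(s)\,e).\tag{2}$$

*Proof.* Let $r=\mathit{rep}(s)$. Since $s\approx s$, we have $\mathit{pot}(r)\ge\mathit{pot}(s)$. So $s\approx r$ says that $T_s=\mathit{pot}(s)\wedge T_r$, which is (2). Likewise $T_r$ is a truncation of $T_{\mathit{rep}(r)}$, and hence so is $T_s$. By Clm.2, $\mathit{rep}(r)\approx s$. Thus $\mathit{rep}(r)$ does not outrank $r$, and so it equals $r$. □

It follows that each class of $\equiv$ contains exactly one member of $\mathit{reps}(\mathcal T)$. It also follows that $\mathit{rep}(s)$ is the highest-ranked $t\in\mathit{reps}(\mathcal T)$ with $t\approx s$, as in [4, Def.9].

### 3.2 From the Equivalence Relation to a Minimal FOLA

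**Definition 5 (Closed Table, $\mathcal A_{\mathcal T}$).** *Let $Q_{\mathcal T}=\mathit{reps}(\mathcal T)\cup\{\epsilon\}$. The table is* closed *if $Q_{\mathcal T}\cdot\Sigma\subseteq S$. In this case $\mathcal A_{\mathcal T}$ is the automaton with states $Q_{\mathcal T}$, initial state $\epsilon$, and*

$$\delta(r,\sigma)=\mathit{rep}(r\sigma),\qquad \eta(r,\sigma)=\mathit{pot}(r\sigma),\qquad F(r)=f(r).$$

The Hankel matrix is closed. Its row $\epsilon$ has potential $\max f$ and is listed first, so it is a representative. Hence the automaton $\mathcal A_f$ of the Hankel matrix has one state per class of $\equiv_f$, and is exactly the automaton of [4, Def.13].

The first lemma says that $\mathcal A_{\mathcal T}$ can err only if (2) fails outside the table.

**Lemma 6.** *Let $\mathcal T$ be closed. If $[\![\mathcal A_{\mathcal T}]\!](w)\ne f(w)$, then (2) fails for some row $s$ and some suffix $e$ of $w$.*

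*Proof.* Suppose (2) holds for all rows and all suffixes of $w=\sigma_1\cdots\sigma_m$. Let $\epsilon=r_0,r_1,\ldots,r_m$ be the run on $w$, with transition values $\ell_1,\ldots,\ell_m$. For $s=r_{i-1}\sigma_i$ and $e=w[i{+}1..]$, equation (2) reads

$$f(r_{i-1}\,w[i..])=\ell_i\wedge f(r_i\,w[i{+}1..]).$$

Substituting for $i=1,\ldots,m$ in turn gives $f(w)=\ell_1\wedge\cdots\wedge\ell_m\wedge f(r_m)=[\![\mathcal A_{\mathcal T}]\!](w)$. □

The second lemma says that $\mathcal A_{\mathcal T}$ is never too large.

**Lemma 7.** *A FOLA $\mathcal M$ that agrees with $f$ on $S\cdot E$ has at least $|Q_{\mathcal T}|$ states.*

*Proof.* Otherwise two words $s,t\in Q_{\mathcal T}$ lead to the same state $q$, where $s$ outranks $t$. Let $g$ be the restriction of $[\![\mathcal M,q]\!]$ to $E$. By (1), $T_s=\mathit{trvl}(s)\wedge g$ and $T_t=\mathit{trvl}(t)\wedge g$, so $s\approx t$ by Clm.2. Thus $t$ is not a representative, which leaves $t=\epsilon$. But then $T_t=g\ge T_s$ and $t$ is listed first, so $t$ outranks $s$, a contradiction. □

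The characterization of [4], including its Thm.17, is now immediate.

**Theorem 8.** *For every series $f$, the automaton $\mathcal A_f$ computes $f$. Some FOLA computes $f$ iff $\equiv_f$ has finite index. In that case $\mathcal A_f$ is a minimal FOLA for $f$, and its states correspond one-to-one to the classes of $\equiv_f$.*

*Proof.* Every word is a column of the Hankel matrix, so by Clm.4 equation (2) never fails. By Lem.6, $\mathcal A_f$ computes $f$. It has one state per class, and by Lem.7 every FOLA for $f$ has at least as many states. □

The proof does not use the assertion of [4] that $\equiv_f$ is a right congruence, which is false in general (Exmp.13).

## 4 The Learning Algorithm

The learner has two kinds of queries about the target $f$. A *value query* (VQ) on $w$ returns $f(w)$. An *equivalence query* (EQ) on a FOLA $\mathcal A$ returns "yes" if $[\![\mathcal A]\!]=f$, and otherwise a *counterexample*, a word on which the two differ. In Alg.1, *Fill* obtains the missing entries by VQs, and rows are listed in the order of their insertion, starting with $\epsilon$.

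**Algorithm 1** $\mathbf{FOL}^*$

```
1: S := {ε} ∪ Σ,  E := {ε},  Fill(T)
2: loop
3:     while rσ ∉ S for some r ∈ reps(T) and σ ∈ Σ do
4:         append rσ to S,  Fill(T)
5:     if EQ(A_T) = "yes" then return A_T
6:     add all suffixes of the counterexample to E,  Fill(T)
```

The table is closed at line 5, since $\Sigma\subseteq S$ from the start. On three points the pseudocode and definitions of [4] differ from what its analysis uses, and Alg.1 follows the analysis.

1. The representatives are always those of the current table, and the table is closed before each EQ, as in the text and running example of [4].
2. A conjecture starts in $\epsilon$, as the proof of [4, Thm.22] assumes. Starting in $\mathit{rep}(\epsilon)$, which is [4, Def.13] applied verbatim, can make the algorithm loop forever (Exmp.12).
3. Ties go to the older row. Thus a new row displaces a representative only if its potential is higher, as the row count of [4] assumes. Rem.10 treats shortlex ties.

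The following theorem is [4, Cor.23], together with minimality and the query bounds.

**Theorem 9.** *Let $f$ have a minimal FOLA with $n$ states. Then $\mathbf{FOL}^*$ terminates and returns an $n$-state FOLA for $f$, after at most $nk+1\le n|\mathcal L|$ EQs. Its table has at most $1+(nk+1)|\Sigma|$ rows and $1+cnk$ columns, where $c$ bounds the length of the counterexamples, and it asks at most one VQ per entry.*

*Proof.* Fix an $n$-state FOLA $\mathcal M$ for $f$, and let

$$C=\{\,\ell\wedge[\![\mathcal M,q]\!]\ \mid\ \ell\in\mathcal L,\ q\text{ a state of }\mathcal M\,\}.$$

The choices with $\ell=0$ all give the same series, so $|C|\le nk+1$. By (1), $C$ contains the residuals of $f$ and all their truncations.

*Rows.* Call $r$ a *parent* if $r=\epsilon$ or line 3 picks $r$ at some time. No row listed before a parent has the same residual, since it would have identical content and would outrank the parent. Thus distinct parents have distinct residuals, and there are at most $|C|$ parents. Every row but $\epsilon$ extends a parent by one letter. Hence $|S|\le1+|C||\Sigma|$ at all times, and the inner loop always ends.

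*Counterexamples.* Partition $C$ by putting two series in the same block if they agree on $E$. Given a counterexample, take $s$ and $e$ from Lem.6. The series

$$f_s\qquad\text{and}\qquad\mathit{pot}(s)\wedge f_{\mathit{rep}(s)}$$

belong to $C$, agree on $E$ by Clm.4, and differ at $e$. So line 6 splits a block. Blocks never merge, so there are at most $|C|-1\le nk$ counterexamples. Each adds at most $c$ columns.

*Output.* One of the first $nk+1$ EQs is therefore answered "yes". The returned FOLA computes $f$, and by Lem.7 it has at most $n$ states, hence exactly $n$. □

*Remark 10.* The proof also covers two variants.

(a) Only the suffix $e$ given by Lem.6 needs to be added, so $nk+1$ columns suffice. As in [9], it can be found with $O(\log c)$ VQs. In the notation of that lemma, let $v_i=\ell_1\wedge\cdots\wedge\ell_i\wedge f(r_i\,w[i{+}1..])$. Since $v_0\ne v_m$, binary search finds $i$ with $v_{i-1}\ne v_i$. Then (2) fails for $s=r_{i-1}\sigma_i$ and $e=w[i{+}1..]$.

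(b) Insertion order was used only to count rows. If ties are broken by shortlex order instead, the successive distinct parents with a given residual decrease in that order, so there are finitely many. Termination, minimality and the bounds on EQs and columns hold unchanged.

The description of progress in [4, Thm.22] was not needed above, but it too follows from Lem.6: a counterexample separates two equivalent rows or raises the potential of a class.

**Corollary 11.** *Let $\mathcal T$ be closed, and let $\mathcal T'$ be obtained by adding to its columns the suffixes of a counterexample to $\mathcal A_{\mathcal T}$. Then for some row $s$, with $r=\mathit{rep}_{\mathcal T}(s)$ and hence $s\equiv_{\mathcal T}r$,*

$$s\not\approx_{\mathcal T'}r\qquad\text{or}\qquad\mathit{pot}_{\mathcal T'}(\mathit{rep}_{\mathcal T'}(s))>\mathit{pot}_{\mathcal T}(r).$$

*Proof.* Take $s$ and $e$ from Lem.6, and suppose both alternatives fail. For $p=\mathit{pot}_{\mathcal T'}(s)$ we have

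$$p\le\mathit{pot}_{\mathcal T'}(\mathit{rep}_{\mathcal T'}(s))\le\mathit{pot}_{\mathcal T}(r)\le\mathit{pot}_{\mathcal T'}(r).$$

So $s\approx_{\mathcal T'}r$ says that $T'_s=p\wedge T'_r$. Taking the maximum over the old columns gives $\mathit{pot}_{\mathcal T}(s)=p\wedge\mathit{pot}_{\mathcal T}(r)=p$. Column $e$ now gives $f(se)=\mathit{pot}_{\mathcal T}(s)\wedge f(re)$, contrary to the choice of $s$ and $e$. □

In [4] the second alternative also asserts that $\equiv_{\mathcal T'}$ equals $\equiv_{\mathcal T}$. With that clause the statement is false (Exmp.13).

## 5 Conclusions

The characterization and the learning theorem of Fisman and Saadon both come from identity (2). Following it along a run proves correctness, and counting the partition refinements caused by its failures proves termination. Minimality holds because the rows of words that reach a common state are truncations of a common function. The full order is what makes (2) available: of two related rows, one has the smaller potential, and it is a truncation of the other.

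## Appendix

## A Examples

These examples justify the departures from the wording of [4]. No proof above depends on them. In both, insertion order coincides with shortlex order.

*Example 12 (The initial state).* Let $\Sigma=\{a\}$, $f(\epsilon)=0$, and $f(w)=1$ for $w\ne\epsilon$. The first closed table has $S=\{\epsilon,a,aa\}$ and $E=\{\epsilon\}$, and its only representative is $a$. A conjecture that starts in $\mathit{rep}(\epsilon)=a$ computes the constant $1$. Its only counterexample is $\epsilon$, which adds no column, so the same conjecture is repeated forever. The automaton of Def.5 has states $\epsilon$ and $a$, and is correct.

*Example 13 (Rows can change class).* Let $\Sigma=\{a,b,d\}$. Let $f(bb)=3$ and $f(bbab)=2$, let $f$ be $1$ on all other words of even length over $\{a,b\}$, and let $f$ be $0$ elsewhere. Each value is taken on a regular language, so a FOLA computes $f$.

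The first conjecture gives $0$ to every nonempty word. The counterexample $aa$ leads to the closed table $\mathcal T$ formed by the first three columns below. The next conjecture has no value above $1$, and the counterexample $bbab$ gives the whole table $\mathcal T'$.

| | $\epsilon$ | $a$ | $aa$ | $b$ | $ab$ | $bab$ | $bbab$ |
|---|---|---|---|---|---|---|---|
| $\epsilon$ | 1 | 0 | 1 | 0 | 1 | 0 | 2 |
| $aa,\ ab$ | 1 | 0 | 1 | 0 | 1 | 0 | 1 |
| $d,\ ad$ | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| $a$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 |
| $b$ | 0 | 1 | 0 | 3 | 0 | 2 | 0 |

The classes of $\equiv_{\mathcal T}$ are $\{\epsilon,aa,ab,d,ad\}$ and $\{a,b\}$. Within each, all pairs are still related by $\approx_{\mathcal T'}$. Yet $\equiv_{\mathcal T'}$ differs from $\equiv_{\mathcal T}$, because the zero rows are now represented by $b$. So neither alternative of [4, Thm.22] holds as printed.

In the Hankel matrix of the same series, the rows $d$ and $da$ are zero, so both are represented by $\epsilon$. The columns $\epsilon$ and $a$ show that $a\not\approx_f\epsilon$. Hence $d\equiv_f\epsilon$ but $da\not\equiv_f a$, and $\equiv_f$ is not a right congruence, contrary to [4, Clm.11]. Moreover, the run of $\mathcal A_f$ on $da$ ends in $\mathit{rep}_f(a)\ne\mathit{rep}_f(da)$, contrary to the invariant of [4, Clm.18]. By Thm.8, $\mathcal A_f$ nevertheless computes $f$.
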